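# Resilient Nash Equilibrium Seeking at the Optimal Linear Rate in the Partial Information Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed Nash equilibrium (NE) seeking in strongly monotone games where some agents send arbitrary messages and each action is observed directly by only some agents. Gadjov and Pavel proved convergence in this model under a graph robustness condition, a prescribed update for the adversaries, and a step size exponentially small in the number of agents. We propose an algorithm that uses the full-information step size and converges linearly with time constant $O(\kappa^2d)$. Here $\kappa$ is the condition number, and $d$ is the largest distance that information must travel through truthful agents. The algorithm does not know $d$. Agents may also play arbitrary actions: play converges to the NE exactly when their regret is asymptotically nonpositive, and the linear rate holds when it is nonpositive in every round. For this problem we prove that our graph condition is necessary, and that the time constant is optimal up to an absolute factor on every network.

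## I. Introduction

In networked games such as formation control and resource sharing, a player seldom sees all the actions that affect its cost. It has to learn them from its neighbours, who may be faulty or may profit from lying.

In the consensus literature, the usual defence is to discard extreme messages and average the rest [2]. Recent work adds multi-hop relays to track a moving leader with bounded error [3], or weights neighbours by reputation [4].

In the distributed computing literature, values are delivered exactly by flooding along many paths [5], [8] or by certified propagation [6], [7]. These protocols wait for independent confirmations, which can take much longer than the shortest truthful path. With signatures, a network can learn to route around its adversaries [9].

In the game literature, there are algorithms for denial of service attacks [10] and for players with stochastic side information about whom to trust [11]. The closest work is that of Gadjov and Pavel [1], who introduced an *observation graph* that cannot be tampered with. Their Theorem 1 shows that trimmed averaging followed by a gradient step converges to the NE. It assumes unconstrained actions, $(2D+1)$-information robust graphs, and adversaries that themselves take gradient steps on truthful data. Its step size must be below $(\eta/2)^{N-1}\mu/L^2$, where $N$ is the number of agents, $\eta$ is the smallest averaging weight, and $\mu,L$ are the monotonicity and Lipschitz constants. Relaxing the assumption on the adversaries is left open there.

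*Contributions.* We improve [1, Theorem 1] in three ways.

1. **Optimal rate.** Every step size in $(0,2\mu/L^2)$ is allowed. With step size $\mu/L^2$ the squared error is at most a constant times $e^{-k/(5\kappa^2d)}$ (Corollary 1). The worst-case lower bound is $e^{-9k/(\kappa^2d)}$, even with silent adversaries (Theorem 2). The algorithm of [1] can need exponential time when $d=2$ (Proposition 1).
2. **Arbitrary actions.** Theorem 1 holds whatever the adversaries play, and it allows constraints.
3. **Exact graph condition.** Our condition is strictly weaker than that of [1], and no deterministic algorithm succeeds without it.

Gradient play on reliably delivered values would give time constant $O(\kappa^2N)$. To replace $N$ by $d$, we use reliable delivery only to audit a faster, unreliable channel. On that channel agents bet on the values they relay, and the audit limits the total number of successful lies.

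Section II states the problem and Section III the graph conditions. Sections IV and V give the algorithm and its analysis. Section VI proves the lower bounds, Section VII gives an example, and Section VIII concludes.

### A. Notation and Terminology

Norms are Euclidean, and $\operatorname{proj}_X$ is the projection onto $X$. For a set $S$ of agents, $x_S=\operatorname{col}(x_i)_{i\in S}$. Paths are directed and have distinct nodes. A single node is a path.

## II. Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and has a private cost $J_i:\mathbb R^n\to\mathbb R$, where $n=\sum_in_i$. Let $F_i=\nabla_{x_i}J_i$ and $F=\operatorname{col}(F_i)$.

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. Each $J_i$ is continuously differentiable and convex in $x_i$. The map $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$.

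Put $\kappa=L/\mu$. Fix $\alpha\in(0,2\mu/L^2)$ and define
$$\sigma=2\alpha\mu-\alpha^2L^2\in(0,1],\qquad \Phi_i(x)=\operatorname{proj}_{\Omega_i}\big(x_i-\alpha F_i(x)\big).$$
The map $\Phi=\operatorname{col}(\Phi_i)$ is $\sqrt{1-\sigma}$-Lipschitz, and its fixed point is the unique NE $x^*$.

In round $k=0,1,\dots$, agent $i$ plays $x_i[k]$ and sends messages to its out-neighbours in a communication graph $\mathcal G_c$. A receiver knows which neighbour sent each message. The action of agent $m$ is seen exactly by the set $O_m\ni m$ of its out-neighbours in an observation graph $\mathcal G_o$. An algorithm computes the action and messages of $i$ in round $k$ from $J_i$ and from what $i$ observed and received in earlier rounds.

**Definition 1.** An agent is *truthful* if it sends the prescribed messages, and *adversarial* otherwise. It is *compliant* if it plays the prescribed actions, and *free* if it plays arbitrary points of $\Omega_i$. We write $\mathcal N=\mathcal T\cup\mathcal A=\mathcal P\cup\mathcal B$ for these two partitions, with $\mathcal P\neq\emptyset$ the compliant agents.

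Adversarial and free agents may collude and may know everything. Since a free agent can refuse to play $x_i^*$, convergence must depend on how such agents play. We measure this by their first-order *regret*
$$R[k]=\langle F_{\mathcal B}(x[k]),\,x_{\mathcal B}[k]-x^*_{\mathcal B}\rangle .$$
It is zero if $\mathcal B=\emptyset$. It is nonpositive if every free agent plays a best reply to the current actions of the others.

**Objective:** Design an algorithm that, without knowing $\mathcal A$ or $\mathcal B$, drives $x[k]$ to $x^*$ at the best possible linear rate whenever $R[k]\le0$ for all $k$.

## III. Connectivity, Truthful Distance, and Certification

Let $\mathfrak A$ be a known family of possible adversary sets.

**Definition 2.** The pair $(\mathcal G_c,\mathcal G_o)$ is *$\mathfrak A$-connected* if, for all $A_0,A_1\in\mathfrak A$, all $m\in\mathcal N$ and all $i\notin A_0\cup A_1$, some path in $\mathcal G_c$ from $O_m$ to $i$ has no node in $A_0\cup A_1$.

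This is the two-set cut condition of reliable communication [5], [8], with the observers as sources.

**Assumption 2.** The graphs are $\mathfrak A$-connected and $\mathcal A\in\mathfrak A$. Each compliant adversary has a truthful in-neighbour and listens only to truthful agents.

The second sentence specifies what it means for an adversary to follow the algorithm, as in [1, Assumption 3]. Any other adversary is simply counted as free.

**Definition 3.** Let $d_{im}$ be the least number of nodes on a path in $\mathcal G_c$ from $O_m$ to $i$ whose nodes other than $i$ are truthful. The *truthful distance* is $d=\max_{i\in\mathcal P,\,m\in\mathcal N}d_{im}$.

Under Assumption 2, $d_{im}\le N$ for all $i\in\mathcal T\cup\mathcal P$. With full information, $d=1$.

We recall the conditions of [1]. A set is *$D$-local* if every node outside it has at most $D$ in-neighbours in it. Node $m$ is *$r$-information robust* if, whenever $O_m\subseteq S\ne\mathcal N$, some node outside $S$ has at least $r$ in-neighbours in $S$. The next lemma adapts the protocols of [5]–[8].

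**Lemma 1.** (a) Under Assumption 2, there is a *certification protocol* by which every agent in $\mathcal T\cup\mathcal P$ knows $x[s]$ at the start of round $s+N$, for every $s$.

(b) Let $\mathfrak A$ be the family of $D$-local sets, and let every node be $(2D+1)$-information robust. Then the graphs are $\mathfrak A$-connected. In this case certification needs no knowledge of the topology, and sends each value once over each link.

*Proof.* Fix $m$ and $s$, and label all messages with them. Observers accept the value they see, and truthful agents announce the value they accept. It suffices that all truthful agents accept $x_m[s]$ by the start of round $s+|\mathcal T|$. A compliant adversary then copies it one round later.

(a) Each observer $j$ sends $x_m[s]$ with the list $(j)$. Suppose $i$ receives from $j$ a value with a list of distinct agents that ends in $j$ and omits $i$. Then $i$ stores the pair and forwards it with $i$ appended. A non-observer $i$ accepts $u$ once, for every $A'\in\mathfrak A$ with $i\notin A'$, it has stored $u$ with a list that avoids $A'$.

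By backward induction along the list, a stored list that avoids $\mathcal A$ carries the true value. So an accepted value is correct. For each $A'$ with $i\notin A'$, Definition 2 gives a path that avoids $\mathcal A\cup A'$. It has at most $|\mathcal T|$ nodes, so it delivers the required list in time.

(b) Suppose $A_0,A_1,m,i$ violate Definition 2. Let $\mathcal U$ be the set of nodes with a path to $i$ that avoids $A_0\cup A_1$. Then $S=\mathcal N\setminus\mathcal U$ contains $O_m$ and omits $i$. Each node of $\mathcal U$ has at most $2D$ in-neighbours in $S$, a contradiction.

For certification, let a non-observer accept a value announced by $D+1$ in-neighbours. One of these is truthful, so by induction the value is correct. Let $S$ consist of $\mathcal A$ and the truthful agents that have accepted. If $S\neq\mathcal N$, some truthful agent outside $S$ has $2D+1$ in-neighbours in $S$. At least $D+1$ of them are truthful, so it accepts next. Thus each round adds a truthful agent until all have accepted. ∎

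**Remark 1.** The implication in (b) is strict. Take $N=6$ and $D=1$. Agents $1,\dots,4$ hear everyone and form $O_1$, and all other actions are observed by everyone. Agent 5 hears $1,2,6$, and agent 6 hears $3,4,5$. Every proper $1$-local set has at most one element. Each of $5,6$ is reached from $O_1$ by three paths that share only their last node. So Definition 2 holds, but node 1 is not $3$-information robust.

## IV. Proposed Algorithm

Divide time into *blocks* $I_t=\{tN,\dots,(t+1)N-1\}$. A *bet* on an action of agent $m$ is a pair $b=(u,c)\in\mathbb R^{n_m}\times[\frac12,1]$, consisting of a value and a confidence. Its *score* against the true action $\xi$ is
$$\pi(b,\xi)=\begin{cases}c&\text{if }u=\xi,\\ 1-c&\text{otherwise.}\end{cases}$$
The bet is *wrong* if $u\ne\xi$. The bet $(0,\frac12)$ is *neutral*, and a missing or malformed bet is read as neutral. A *level-$\ell$* bet on $x_m[s]$ is made in round $s+\ell$.

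---

**Algorithm 1: Audited gradient play** (agent $i$, round $k$)

**1.** Run the certification protocol.

**2.** For each $m\in\mathcal N$ and $\ell\in\{1,\dots,N\}$ with $s=k-\ell\ge0$, form a level-$\ell$ bet on $x_m[s]$ and send it to all out-neighbours.

If $i\in O_m$, the bet is $(x_m[s],1)$. If $i\notin O_m$ and $\ell=1$, it is neutral. Otherwise let $s\in I_t$, and let $b_j[\cdot]$ be the level-$(\ell-1)$ bets on $x_m[\cdot]$ received from in-neighbour $j$. Put
$$W_j^t=\prod_{\substack{0\le t'<t\\ t'\equiv t\ (\mathrm{mod}\ 2)}}\ \min_{s'\in I_{t'}}\pi\big(b_j[s'],x_m[s']\big),\qquad p(\xi)=\frac{\sum_jW_j^t\,\pi(b_j[s],\xi)}{\sum_jW_j^t}.$$
Bet $(u,p(u))$ if $p$ is defined and $p(u)>\frac12$ for some $u$. Otherwise bet neutrally.

**3.** Consider the blocks $I_t$ with $(t+2)N\le k$. Let $\tau_i[k]$ be the least $\ell$ such that, for every $m$, at most $2\ell\log_2N$ of these blocks contain an $s$ for which the agent's own level-$\ell$ bet on $x_m[s]$ was wrong.

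**4.** If $k<2N$, play any point of $\Omega_i$. Otherwise let $v^i[k]$ be the profile of values in the agent's level-$\tau_i[k]$ bets on $x[k-\tau_i[k]]$. Play the projection of $\Phi_i(v^i[k])$ onto the ball with centre $\Phi_i(x[k-N])$ and radius
$$r[k]=\frac{4\sqrt N}{\sigma}\,\omega[k],\qquad \omega[k]=\max_{k-2N\le s\le k-N}\|x[s]-x[k-N]\|.$$

---

Every true action used in these steps has already been observed or certified. In Step 2 only the values named by neighbours need to be tested. The action in Step 4 lies on the segment between $\Phi_i(x[k-N])$ and $\Phi_i(v^i[k])$, so it is feasible. The ball limits the damage done by a successful lie.

The weights in Step 2 are those of the mixture forecaster for logarithmic loss [12, Ch. 9]. Delayed feedback is handled by interleaving, as in [13]. Keeping one candidate and one number resembles the majority vote of [14]. Applying a full step to a delayed profile resembles the round-robin scheme of [15], although here the delays differ between agents and are learned.

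## V. Convergence Analysis

Assumptions 1 and 2 hold throughout this section. We first show that the bound on mistakes grows only additively along a truthful path.

**Lemma 2.** Let $i\in\mathcal T\cup\mathcal P$ and $d_{im}\le\ell\le N$. At most $2(d_{im}-1)\log_2N$ blocks contain an $s$ for which the level-$\ell$ bet of $i$ on $x_m[s]$ is wrong.

*Proof.* Let $g_t$ be the least score of these bets over $s\in I_t$. We prove by induction on $d_{im}$ that, for all $t$,
$$\prod_{t'\le t,\ t'\equiv t\ (\mathrm{mod}\ 2)}g_{t'}\ \ge\ N^{1-d_{im}}.\tag{1}$$
All scores are at most $1$, and a wrong bet scores at most $\frac12$. So (1), applied to both parities, proves the lemma.

If $d_{im}=1$, all scores equal $1$. Otherwise $i$ has a truthful in-neighbour $j$ with $d_{jm}\le d_{im}-1\le\ell-1$. The induction hypothesis for $j$ gives
$$Z_t:=\sum_{j'}W_{j'}^t\ \ge\ W_j^t\ \ge\ N^{2-d_{im}}\quad\text{for all }t.$$

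Since $c\ge\frac12$, every bet satisfies $\pi(b,\xi)+\pi(b,\xi')\le1$ for $\xi\ne\xi'$. Hence $p(\xi)+p(\xi')\le1$. It follows that the bet of $i$ scores at least $p(\xi)$ against every $\xi$. Indeed, $(u,p(u))$ scores $p(u)$ at $u$ and $1-p(u)\ge p(\xi)$ elsewhere, and the neutral bet is used only when $p\le\frac12$ everywhere. Therefore
$$g_t\ \ge\ \frac1{Z_t}\sum_{j'}W_{j'}^t\min_{s\in I_t}\pi(b_{j'}[s],x_m[s])=\frac{Z_{t+2}}{Z_t}.$$
The product telescopes, and $Z_0=Z_1\le N$. This gives (1). ∎

Call a round $k\ge2N$ *clean* if $v^i[k]=x[k-\tau_i[k]]$ for all $i\in\mathcal P$. Call a round $k\ge 3N$ *regular* if $k$ and $k-N$ are clean and $\tau_i[k]=\tau_i[k-N]$ for all $i\in\mathcal P$. All other rounds $k\ge2N$ are *irregular*.

**Lemma 3.** For $i\in\mathcal P$, the level $\tau_i[k]$ is nondecreasing and at most $d$. The irregular rounds lie in at most $Q=13N^2d^2\log_2N$ blocks.

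*Proof.* By Lemma 2, level $d$ always passes the test in Step 3. The counts in that test never decrease, and they change only at the start of a block. So $\tau_i[k]\le d$ is nondecreasing, and level changes make at most $N(d-1)$ blocks irregular. Block $I_2$ adds one more.

Fix $i\in\mathcal P$, $m$ and $\ell\le d$. Call $I_t$ *faulty* if, for some $k$ with $\tau_i[k]=\ell$ and $k-\ell\in I_t$, the level-$\ell$ bet of $i$ on $x_m[k-\ell]$ is wrong. In that round Step 3 examines $I_0,\dots,I_{t-2}$, so at most $2\ell\log_2N$ of these are faulty. Hence there are at most $2\ell\log_2N+2\le4d\log_2N$ faulty blocks.

The wrong bets in a faulty block $I_t$ make rounds irregular only in $I_t\cup I_{t+1}\cup I_{t+2}$. There are at most $N^2d$ triples $(i,m,\ell)$. The total is at most $12N^2d^2\log_2N+N(d-1)+1\le Q$. ∎

For $\zeta\in\prod_{a\in\mathcal B}\Omega_a$, let $\varphi(\zeta)$ be the unique profile $z$ with $z_{\mathcal B}=\zeta$ and $z_{\mathcal P}=\Phi_{\mathcal P}(z)$. It is the equilibrium of the compliant agents when the free agents play $\zeta$, and $\varphi(x^*_{\mathcal B})=x^*$. Fix such a $z$ and put $e[k]=x[k]-z$ and
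$$w[k]=\max\Big\{0,\ 2\alpha\langle F_{\mathcal B}(x[k])-F_{\mathcal B}(z),e_{\mathcal B}[k]\rangle-\tfrac\sigma2\|e[k]\|^2\Big\}.$$
Since $\alpha L<2$ and $\langle F_{\mathcal B}(x^*),x_{\mathcal B}[k]-x^*_{\mathcal B}\rangle\ge0$, we have
$$w[k]\le\tfrac8\sigma\|x_{\mathcal B}[k]-\zeta\|^2,\qquad\text{and}\qquad w[k]\le2\alpha\max\{0,R[k]\}\ \text{ if }z=x^*.\tag{2}$$

The next lemma shows that the ball in Step 4 is harmless in regular rounds and protective in the others.

**Lemma 4.** (a) For all $k$,
$$\|\Phi_{\mathcal P}(x[k])-z_{\mathcal P}\|^2\le\|e_{\mathcal P}[k]\|^2-\tfrac\sigma2\|e[k]\|^2+w[k].$$
(b) For regular $k$ and $i\in\mathcal P$,
$$\|e_i[k]\|^2\le\|\Phi_i(x[k-\tau_i[k]])-z_i\|^2+\tfrac4\sigma w[k-N].$$
(c) For $k\ge2N$,
$$\|e_{\mathcal P}[k]\|\le\tfrac{9N}\sigma\max_{k-2N\le s\le k-N}\|e[s]\|.$$

*Proof.* (a) Write $e=e[k]$ and $f=F(x[k])-F(z)$. Projections are nonexpansive, so the left side is at most
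$$\|e_{\mathcal P}-\alpha f_{\mathcal P}\|^2\le\|e_{\mathcal P}\|^2-2\alpha\langle f,e\rangle+\alpha^2\|f\|^2+2\alpha\langle f_{\mathcal B},e_{\mathcal B}\rangle .$$
The two middle terms sum to at most $-\sigma\|e\|^2$. The last is at most $w[k]+\frac\sigma2\|e\|^2$.

(b) Let $y=x[k-N]$ and $\omega=\omega[k]$. Round $k-N$ is clean. So for each $j\in\mathcal P$, the action $y_j$ is a convex combination of values of $\Phi_j$ at two profiles within $\omega$ of $y$. Hence $\|y_{\mathcal P}-\Phi_{\mathcal P}(y)\|\le\sqrt N\omega$. Part (a) and the inequality $a^2-b^2\le2a(a-b)$ give
$$\tfrac\sigma2\|y-z\|^2\le w[k-N]+2\sqrt N\omega\|y-z\|\le w[k-N]+\tfrac\sigma4\|y-z\|^2+\tfrac{4N}\sigma\omega^2 .$$
Thus $\|y-z\|^2\le r[k]^2+\delta^2$, where $\delta^2=4w[k-N]/\sigma$. Since $\|\Phi_i(y)-z_i\|\le\|y-z\|$, the ball of Step 4 contains a point $z'$ with $\|z'-z_i\|\le\delta$.

Let $a=\Phi_i(x[k-\tau_i[k]])$. Round $k$ is clean, so $x_i[k]$ is the projection of $a$ onto the ball. With $h=a-x_i[k]$, this gives $\langle h,x_i[k]-z'\rangle\ge0$. Therefore
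$$\|a-z_i\|^2\ge\|e_i[k]\|^2+\|h\|^2-2\delta\|h\|\ge\|e_i[k]\|^2-\delta^2 .$$

(c) By Step 4, $\|e_{\mathcal P}[k]\|\le\|e[k-N]\|+\sqrt N\,r[k]$. Moreover, $\omega[k]$ is at most twice the stated maximum. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\alpha\in(0,2\mu/L^2)$. Define
$$\lambda=(1+\sigma/4)^{1/d},\qquad G=324N^3\lambda^{2N}/\sigma^3,\qquad C=(1+G)^{Q+1}.$$
Whatever the adversarial agents send and the free agents play, Algorithm 1 satisfies, for every $z=\varphi(\zeta)$ and every $k$,
$$\|x[k]-z\|^2\le C\Big(\lambda^{-k}E+\sum_{s=0}^k\lambda^{s-k}w[s]\Big),\qquad E=\max_{s<2N}\|x[s]-z\|^2 .\tag{3}$$
Moreover, $v^i[k]=x[k-\tau_i[k]]$ for all $i\in\mathcal P$ and all but finitely many $k$.

*Proof.* The last claim follows from Lemma 3. For (3), define
$$S(K)=\sum_{k\le K}\lambda^k\|e[k]\|^2,\qquad U(K)=\sum_{k\le K}\lambda^kw[k],\qquad Y(K)=\sum_{k\le K}\lambda^k\|\Phi_{\mathcal P}(x[k])-z_{\mathcal P}\|^2 .$$
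Since $\Phi$ is nonexpansive, $Y\le S$. Summing Lemma 4(a) gives
$$Y(K)+\tfrac\sigma2S(K)\le U(K)+\sum_{k\le K}\lambda^k\|e_{\mathcal P}[k]\|^2.\tag{4}$$
We split the last sum into three parts.

*Initial rounds.* The rounds $k<2N$ contribute at most $2N\lambda^{2N}E$.

*Regular rounds.* For each $i\in\mathcal P$, the map $k\mapsto k-\tau_i[k]$ is injective on regular rounds. Indeed, if $k<k'$ had the same image, then $k'-k<N$ and $\tau_i[k]<\tau_i[k']$. This contradicts $\tau_i[k'-N]=\tau_i[k']$. By Lemma 4(b) and $\tau_i\le d$, the regular rounds therefore contribute at most
$$\lambda^dY(K)+\tfrac{4N}\sigma\lambda^NU(K)\ \le\ Y(K)+\tfrac\sigma4S(K)+\tfrac{4N}\sigma\lambda^NU(K).$$

*Irregular rounds.* Let $t_1<t_2<\cdots$ index the at most $Q$ blocks that contain them. By Lemma 4(c), block $I_{t_j}$ contributes at most $81N^3\sigma^{-2}\lambda^{2N}S(t_jN-1)$.

Substitute these bounds in (4). The term $Y(K)$ cancels, and we obtain
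$$S(K)\le G\Big(E+U(K)+\sum_{j:\,t_jN\le K}S(t_jN-1)\Big).$$
Let $h$ be the number of terms in the last sum. The function $U$ is nondecreasing, and $1+\sum_{j=1}^hG(1+G)^{j-1}=(1+G)^h$. So induction on $h$ gives
$$S(K)\le G(1+G)^h\big(E+U(K)\big)\le C\big(E+U(K)\big).$$
Finally, $\lambda^K\|e[K]\|^2\le S(K)$. ∎

**Corollary 1.** Under the hypotheses of Theorem 1:

(a) If $\alpha=\mu/L^2$ and $R[k]\le0$ for all $k$, then, with $E$ taken at $z=x^*$,
$$\|x[k]-x^*\|^2\le CE\,e^{-k/(5\kappa^2d)}.$$

(b) $x[k]\to x^*$ if and only if $\limsup_kR[k]\le0$. In that case $v^i[k]\to x^*$ for all $i\in\mathcal P$.

(c) If $x_{\mathcal B}[k]\to\zeta$, then $x[k]\to\varphi(\zeta)$.

*Proof.* In (a), $w\equiv0$ by (2), $\sigma=\kappa^{-2}$, and $\ln\lambda\ge\sigma/(5d)$. For (c) and the sufficiency in (b), (2) gives $w[k]\to0$, so the right side of (3) tends to zero. The necessity in (b) follows from the continuity of $F$. ∎

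The adversaries of [1], who average truthful estimates arbitrarily and take small gradient steps, are also covered.

**Corollary 2.** Suppose each $a\in\mathcal B$ is unconstrained and plays $x_a[k+1]=x_a[k]-\beta F_a(u^a[k])$. Suppose that, for large $k$, each coordinate of $u^a[k]$ is a convex combination of that coordinate of $x[k]$ and of the estimates $v^j[k-1]$, $j\in\mathcal P$. Then $x[k]\to x^*$ for all sufficiently small $\beta>0$.

*Proof.* See the Appendix. ∎

**Remark 2.** The constant $C$ is large, but $\ln C=O\big(N^2d^2\log N\,(N+\log(1/\sigma))\big)$, independently of $n$. In Corollary 1(a), reducing the squared error to $\varepsilon E$ takes $5\kappa^2d\ln(1/\varepsilon)$ rounds plus a polynomial in $N$ and $\kappa$. Under the graph assumptions of [1], agents need no knowledge of the topology and send $O(Nn)$ numbers per link per round, against $n$ in [1]. Under Assumption 2 alone, certification may use exponentially long messages.

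When all agents are compliant, capping the radius prevents large transients and costs only a constant factor in the exponent.

**Corollary 3.** Let $\mathcal B=\emptyset$, $\rho=1-\sigma/2$ and $\Gamma=2\sqrt E+3\sqrt N/\sigma$. For $k\in I_t$, replace $r[k]$ by $0$ if $4^j\le t<2\cdot4^j$ for some $j$, and by $\min\{r[k],\rho^{t/8}\}$ otherwise. Then $\|x[k]-x^*\|\le\Gamma\rho^{\lfloor k/N\rfloor/8}$ for all $k$. Moreover, $\|x[k]-x^*\|\le\Gamma\lambda^{-k/16}$ for all $k\ge k_0$, where $k_0=O(N\sigma^{-1}\ln(C\Gamma))$.

*Proof.* See the Appendix. ∎

## VI. Lower Bounds

In this section an algorithm is any deterministic rule in the model of Section II. It may know both graphs and use unlimited computation and message length. Part (a) below uses the classical indistinguishability argument [5]. Part (b) uses a resisting adversary, in the spirit of the lower bounds for restricted secant inequalities [16] and delayed oracles [15].

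**Theorem 2.** (a) If the graphs are not $\mathfrak A$-connected, no algorithm converges to the NE for all $\mathcal A\in\mathfrak A$ and all games satisfying Assumption 1. This holds even if the adversaries always play their NE actions.

(b) Fix the graphs, the set $\mathcal A$, a horizon $K$, constants $\mu,L$ with $\kappa\ge3$, and agents $i\ne m$ with $d_{im}<\infty$. Consider any algorithm. If $m$ is truthful, assume that its messages are computed from its past observations and received messages without using $J_m$, as in Algorithm 1. Then there are a game satisfying Assumption 1 with $\|x^*\|^2\le2$, and a run in which $i$ is compliant, $m$ is free, the adversaries are silent and $R[k]\le0$ for all $k$, such that
$$\|x[k]-x^*\|^2\ge e^{-9k/(\kappa^2d_{im})}\qquad\text{for all }k\le K.$$

*Proof.* In both parts, every agent $j\ne i,m$ has $\Omega_j=\{0\}$ and $J_j=\frac\mu2x_j^2$.

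(a) Let $A_0,A_1,m,i$ violate Definition 2, and define $\mathcal U$ as in Lemma 1. Then $\mathcal U\cap O_m=\emptyset$, and all in-neighbours of $\mathcal U$ lie in $\mathcal U\cup A_0\cup A_1$. For $\theta\in\{0,1\}$, let run $\theta$ have $\mathcal A=A_\theta$, $\Omega_i=\Omega_m=\mathbb R$, and
$$J_m=\tfrac12(x_m-\theta)^2,\qquad J_i=\tfrac12(x_i-x_m)^2 .$$
Assumption 1 holds with $\mu=\frac12$ and $L=2$, and $x_i^*=\theta$.

Agents in $A_0\cap A_1$ are silent. An agent in $A_\theta\setminus A_{1-\theta}$ sends in run $\theta$ what it truthfully sends in run $1-\theta$. By induction on the round, the agents of $\mathcal U$ observe and receive the same data in both runs. So $x_i[k]$ is the same in both, and it cannot tend to both $0$ and $1$.

(b) Put $\delta=d_{im}$, $\gamma=\sqrt{L^2-\mu^2}$, $\epsilon=\mu/\gamma$ and $q=\sqrt{1-4\epsilon^2}$. Let $H=\lfloor K/\delta\rfloor$ and $\Omega_i=\Omega_m=\mathbb R^{(H+1)(\delta+1)+1}$. For a unit vector $\xi$ to be chosen, let
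$$J_i=\tfrac\mu2\|x_i\|^2+\gamma\langle x_i,x_m\rangle,\qquad J_m=\tfrac\mu2\|x_m\|^2-\gamma\langle x_i,x_m\rangle+(\gamma+\mu\epsilon)\langle\xi,x_m\rangle .$$
The pseudo-gradient is $\mu$-strongly monotone and $L$-Lipschitz, and $(x_i^*,x_m^*)=(\xi,-\epsilon\xi)$.

The vector $\xi$ can influence the other agents only through the actions of $m$. These enter at $O_m$ and advance one edge per round through truthful agents. Observations of $x_i$ can only return information that $i$ already had. So $x_i[k]$ is a fixed function of $(x_m[s])_{s\le k-\delta}$.

Call the rounds $j\delta\le k<(j+1)\delta$ *stage $j$*. The actions of $i$ in stage $j$ are determined by those of $m$ in earlier stages. For $j=0,\dots,H$ in turn, choose a unit vector $u_j$ orthogonal to $u_0,\dots,u_{j-1}$ and to all actions of $i$ in stages $0,\dots,j$. Throughout stage $j$, let $m$ play
$$x_m=-2\epsilon^2\sum_{l<j}q^lu_l-q^ju_j .$$
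Finally, choose a unit vector $u_{H+1}$ orthogonal to $u_0,\dots,u_H$ and to all these actions of $i$. Set
$$\xi=2\epsilon\sum_{l\le H}q^lu_l+q^{H+1}u_{H+1},\qquad \xi_j=\xi-2\epsilon\sum_{l<j}q^lu_l .$$
Since $4\epsilon^2+q^2=1$, we have $\|\xi_j\|=q^j$, and in particular $\|\xi\|=1$. After stage $H$, agent $m$ plays $x_m^*$, so that $R[k]=0$.

In stage $j\le H$, write $e=x[k]-x^*$. Then $e_m=\epsilon\xi_j-q^ju_j$, and $x_i[k]$ is orthogonal to $\xi_j$ and $u_j$. Hence
$$\|e_m\|^2=(1-3\epsilon^2)q^{2j},\qquad\langle e_i,e_m\rangle=\epsilon q^{2j},$$
and
$$R[k]=\mu\|e_m\|^2-\gamma\langle e_i,e_m\rangle=-3\mu\epsilon^2q^{2j}\le0 .$$
The same orthogonality gives $\|e_i\|^2\ge\|\xi_j\|^2=q^{2j}$. To conclude, note that $j\le k/\delta$ and
$$-\ln q^2=\ln\frac{\kappa^2-1}{\kappa^2-5}\le\frac4{\kappa^2-5}\le\frac9{\kappa^2}.\qquad∎$$

**Remark 3.** Choose $i\in\mathcal P$ and $m\neq i$ with $d_{im}=d$. If agent $i$ plays $0$ in the initial rounds of Algorithm 1, these instances have $E\le2$. Corollary 1(a) then gives the upper bound $2Ce^{-k/(5\kappa^2d)}$, with $C$ independent of $K$. So the exponent is optimal within a factor of $45$ among the algorithms in Theorem 2(b), for every admissible network and adversary set. The lower bounds use constraints to prevent signalling through the actions of third parties. Part (b) also uses high dimension and one free agent, and we do not claim optimality when $\mathcal B$ is known to be empty.

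## VII. Example

We show that the exponential dependence in [1] is not only a feature of its analysis. Take $N=3(p+1)$ agents in layers $V_0,\dots,V_p$ of size three, with $1\in V_0$, $N\in V_p$ and $p\ge2$. Agents in $V_0$ hear $V_p$. For $t\ge1$, agents in $V_t$ hear $V_{t-1}$, $V_p$ and agent $1$. Let $O_1=V_0$, and let all other actions be observed by everyone. Take $D=1$ and $\mathcal A=\mathcal B=\emptyset$.

If $V_0\subseteq S\neq\mathcal N$, the first layer not contained in $S$ has a node outside $S$ with three in-neighbours in $S$. So the graph assumptions of [1] hold, and $d=2$. Actions are scalar and unconstrained, with $J_N=\frac12(x_N-x_1)^2$ and $J_j=\frac12x_j^2$ for $j\ne N$. Thus $x^*=0$, and we may take $\kappa=4$.

**Proposition 1.** There is an initial condition from which the algorithm of [1], with equal weights and any step size $\alpha>0$, satisfies
$$\limsup_k\|x[k]\|^{1/k}\ge1-(7/8)^p .$$

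*Proof.* In that algorithm, a non-observer discards the largest received estimate if it is above its own, and the smallest if it is below its own. It then averages the rest together with its own estimate. Start $x_1$ and its estimates in $V_0$ at $0$, where they remain. Start all other estimates of $x_1$ at $1$.

Put $\psi_t=1-(7/8)^t$. We claim that in round $k$ the estimates in $V_t$ are at least $\psi_p^k\psi_t$. Assume this for $k$, and take an agent in $V_t$ with $t\ge1$.

Every value it retains is at least $\psi_p^k\psi_{t-1}$. Only the value of agent 1 can be smaller, and in that case it is discarded. Some retained value is at least $\psi_p^{k+1}$, namely its own or one from $V_p$. At most eight values are averaged, so the new estimate is at least
$$\psi_p^k\big(\tfrac78\psi_{t-1}+\tfrac18\psi_p\big)=\psi_p^k\big(\psi_t-\tfrac18(7/8)^p\big)\ge\psi_p^{k+1}\psi_t ,$$
because $\psi_t\ge\frac18$. This proves the claim. Hence $x_N[k+1]-(1-\alpha)x_N[k]\ge\alpha\psi_p^{k+2}$, which gives the result. ∎

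On this network, trimmed averaging has a time constant exponential in $N$, and certified propagation needs $N/3$ rounds to reach $V_p$. The squared error of Algorithm 1 is at most $CE\,e^{-k/160}$, with an exponent independent of $N$.

## VIII. Conclusion

We characterized the networks on which resilient NE seeking with an observation graph is possible, and determined the optimal linear rate on each of them up to an absolute factor in the exponent. Apart from that factor and a polynomial additive delay, lying slows convergence no more than silence does. The algorithm relies on exact observations and a common clock. Removing these requirements and reducing the additive delay remain open.

## References

[1] D. Gadjov and L. Pavel, "Resilient Nash equilibrium seeking in the partial information setting," arXiv:2111.13735, 2021.

[2] H. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

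[3] L. Yuan and H. Ishii, "Dynamic leader-follower consensus with adversaries: A multi-hop relay approach," arXiv:2511.19327, 2025.

[4] R. Huang, C. Liu, and Y. Shi, "Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds," arXiv:2605.11357, 2026.

[5] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

[6] C.-Y. Koo, "Broadcast in radio networks tolerating Byzantine adversarial behavior," in *Proc. PODC*, 2004.

[7] L. Tseng, N. Vaidya, and V. Bhandari, "Broadcast using certified propagation algorithm in presence of Byzantine faults," arXiv:1209.4620, 2012.

[8] A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, "Reliable broadcast with respect to topology knowledge," *Distrib. Comput.*, vol. 30, 2017.

[9] Y. Amir, P. Bunn, and R. Ostrovsky, "Authenticated adversarial routing," arXiv:0808.0156, 2008.

[10] Z. Feng and G. Hu, "Attack-resilient distributed algorithms for exponential Nash equilibrium seeking," arXiv:2009.10666, 2020.

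[11] K.-Y. Guo, Y.-W. Wang, X.-K. Liu, and Z.-W. Liu, "Fast distributed algorithm for aggregative games in malicious environment," arXiv:2511.22919, 2025.

[12] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[13] M. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] R. Boyer and J S. Moore, "MJRTY: A fast majority vote algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

[15] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

[16] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, "Gradient descent is optimal under lower restricted secant inequality and upper error bound," arXiv:2203.00342, 2022.

## Appendix

### Proof of Corollary 2

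Let $\Psi=F_{\mathcal B}\circ\varphi$. For $z=\varphi(\zeta)$ and $z'=\varphi(\zeta')$, the equilibrium conditions give $\langle F_{\mathcal P}(z)-F_{\mathcal P}(z'),z_{\mathcal P}-z'_{\mathcal P}\rangle\le0$. Hence
$$\mu\|z-z'\|^2\le\langle\Psi(\zeta)-\Psi(\zeta'),\zeta-\zeta'\rangle .$$
So $\varphi$ is $\kappa$-Lipschitz, and $\Psi$ is $\mu$-strongly monotone and $\kappa L$-Lipschitz. For $\beta\le\mu/(\kappa L)^2$, the map $\zeta\mapsto\zeta-\beta\Psi(\zeta)$ is therefore a $(1-\beta\mu/2)$-contraction with fixed point $x^*_{\mathcal B}$.

Put $\theta=1-\beta\mu/4$, and take $\beta$ small enough that $\lambda\theta^2\ge\sqrt\lambda$. Write $\zeta[k]=x_{\mathcal B}[k]$. Fix $K$ and let $X=\max_{k\le K}\theta^{-k}\|x[k]-x^*\|$. Below, $\Delta$ denotes any bound of the form $c_0+c\beta X$. Here $c$ is independent of $\beta$, $K$ and the run, and $c_0$ is independent of $K$. All estimates are for $k\le K$.

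By Theorem 1, for all but finitely many $k$, each coordinate of $u^a[k]$ is a convex combination of its true values in rounds $k-N-1,\dots,k$. The exceptional rounds are absorbed in $c_0$. Since $F_{\mathcal B}(x^*)=0$, we get $\|\zeta[k+1]-\zeta[k]\|\le\theta^k\Delta$. Thus
$$\|\zeta[s]-\zeta[k]\|\le(k-s)\theta^s\Delta\qquad(s\le k).$$

Apply (2) and (3) with $z=\varphi(\zeta[k])$, for which $\sqrt E\le(1+k)\Delta$. Since $\sum_j(1+j)^2\lambda^{-j/2}<\infty$, we obtain $\|x[k]-\varphi(\zeta[k])\|\le\theta^k\Delta$. Using this in rounds $k-N-1,\dots,k$, together with the Lipschitz bound on $\varphi$, gives $\|u^a[k]-\varphi(\zeta[k])\|\le\theta^k\Delta$. Consequently
$$\|\zeta[k+1]-x^*_{\mathcal B}\|\le(1-\beta\mu/2)\|\zeta[k]-x^*_{\mathcal B}\|+\beta\theta^k\Delta .$$
Since $\theta-(1-\beta\mu/2)=\beta\mu/4$, this yields $\|\zeta[k]-x^*_{\mathcal B}\|\le\theta^k\Delta$, and so $\|x[k]-x^*\|\le\theta^k\Delta$. That is, $X\le c_0+c\beta X$. If $c\beta\le\frac12$, then $X\le2c_0$ for every $K$. ∎

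### Proof of Corollary 3

Let $M_t=\max_{k\in I_t}\|x[k]-x^*\|$. The map $\Phi$ is $\rho$-Lipschitz, so $M_t\le\rho M_{t-1}+\sqrt N\rho^{t/8}$ for $t\ge2$. We have $M_0,M_1\le\sqrt E$ and $1-\rho^{7/8}\ge7\sigma/16$. Induction gives $M_t\le\Gamma\rho^{t/8}$, which is the first claim.

Let $J\ge4$ be a power of $4$ such that
$$\tfrac{8\sqrt N}{\sigma}\sqrt C\,\Gamma\rho^{J-1}\le\rho^{J/2}.\tag{5}$$
This holds for all $J$ above a threshold of order $\sigma^{-1}\ln(C\Gamma)$. In the blocks $J\le t<2J$ the radius is zero, so $M_t\le\rho M_{t-1}$. Hence $M_{2J-2}$ and $M_{2J-1}$ are at most $\rho^{J-1}M_{J-1}$.

Lemmas 2 and 3 do not depend on how actions are chosen. So the proof of Theorem 1 applies with its sums starting at $k_J=(2J-2)N$, and with $I_{2J}$ in place of $I_2$. For $k_J\le k<4JN$, as long as the cap has not acted since round $2JN$, it gives
$$\|x[k]-x^*\|\le\sqrt C\rho^{J-1}M_{J-1}\,\lambda^{-(k-k_J)/2}.$$
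By (5), the next uncapped radius is then at most $\rho^{J/2}$, which is below the cap in every block $t<4J$. By induction, the cap never acts in the blocks $2J\le t<4J$.

Condition (5) also gives $\sqrt C\rho^{J-1}\le1$. Therefore $M_t\le M_{J-1}$ for $J\le t<4J$, and $M_{4J-1}\le\Gamma\lambda^{-JN}$. Applying the first of these bounds with $4J$ in place of $J$ gives
$$\|x[k]-x^*\|\le\Gamma\lambda^{-JN}\le\Gamma\lambda^{-k/16}\qquad\text{for }4JN\le k<16JN .$$
As $J$ ranges over the powers of $4$ that satisfy (5), these intervals cover all $k\ge k_0$. ∎
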